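# Counting Local Maxima for Cumulative Prospect Theory in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many essentially different local maxima the Cumulative Prospect Theory (CPT) objective of a finite-horizon Markov Decision Process (MDP) can have. Two maxima count as different when every path of policies between them drops $\varepsilon$ below both. We show that their number is bounded independently of the states, the actions and the horizon. For probability weights with finitely many convex and concave pieces, we identify the logarithm of the worst-case count up to constant factors. For the Tversky–Kahneman and Prelec weights the count is $\exp(\Theta(\varepsilon^{-1/2}))$, and it is reached with one decision and $O(\varepsilon^{-1/2})$ states. We also prove matching bounds on the number of deterministic policies that an $\varepsilon$-optimal agent must mix, which is $\Theta(\varepsilon^{-1/2})$ for the same weights. The convex part of the weights governs the first quantity and the concave part governs the second.

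## 1 Introduction

The expected return of an MDP is not concave in the policy, but it is linear in the occupancy measure. Its landscape therefore has a single peak, in the sense that its superlevel sets are connected (Zeng et al., 2023). The same hidden structure gives global guarantees for policy gradient methods (Agarwal et al., 2021; Zhang et al., 2020).

CPT (Tversky and Kahneman, 1992) loses this structure because it weights probabilities nonlinearly. Lepel and Barakat (2026) gave a policy gradient algorithm for the CPT value of the return and proved that it converges to stationary points. They also showed that optimal policies may have to randomize. Each finding raises a quantitative question. *How many peaks are there for such an algorithm to climb? How much randomization does it take to reach the highest one?*

One might expect both answers to grow with the MDP. We show that at any fixed resolution they are bounded in terms of the weighting functions alone, and we compute them.

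**Contributions.**

**(i) A dimension-free bound on the number of peaks.** For all continuous weights, the logarithm of the number of $\varepsilon$-separated local maxima is bounded by an explicit functional of the weights, which we call their logarithmic variation (Theorem 2(a)).

**(ii) A matching lower bound.** This bound is sharp up to constants for every pair of weights with finitely many convex and concave pieces (Theorem 2(b)). Exponentially many traps for gradient ascent already occur in small MDPs (Proposition 3).

**(iii) The amount of randomization.** For the same weights, we determine up to constants how many deterministic policies must be mixed to be $\varepsilon$-optimal (Theorem 4).

**(iv) Examples.** We evaluate these formulas for the standard inverse-S weights, without regularizing their endpoints, and for weights with kinks (Section 5).

**Closest related work.** Brihaye et al. (2025) optimize CPT over the polytope of outcome distributions of an MDP, in time exponential in the number of outcomes. They do not count maxima. The generic bound for a Lipschitz function of $D$ variables is of order $\varepsilon^{-D}$ (Cohen-Steiner et al., 2010), and here $D$ grows with the MDP. For mixtures, Carathéodory-type bounds (Main and Randour, 2025) grow with the number of outcomes. Maurey's sampling argument (Pisier, 1981) gives $O(1/\varepsilon)$ policies for weights with bounded second derivative. We obtain $O(\varepsilon^{-1/2})$, which is optimal. To our knowledge, neither quantity had been determined before.

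## 2 From Stationary Points to Peaks

### 2.1 MDPs, CPT and Notation

**Markov Decision Process.** We consider MDPs with finitely many states, a finite set of actions at each state, and a finite horizon $H$. The return is $R=\sum_{t<H}r(s_t,a_t)$.

**Policy classes.** The class $\Pi$ consists either of all history-dependent randomized policies, or of those that depend only on the time, the state and the accumulated reward. All results hold for both choices. In each case $\Pi$ is a finite product of simplices, with one factor per reachable decision node.

We use the following standard facts (Altman, 1999). The occupancy measures on node–action pairs form a polytope $\mathcal O$, whose vertices come from deterministic policies. Normalizing an occupancy measure at each node gives a policy that induces it. The law of $R$ is linear on $\mathcal O$.

**CPT value.** Let $u=u^+-u^-$ be the signed utility and $Y=u(R)$. We assume that the range of $u$ contains $[-1,1]$, and we consider all MDPs in which $|Y|\le1$. For another bound $M_u$, replace $\varepsilon$ by $\varepsilon/M_u$. The weights $w_\pm:[0,1]\to[0,1]$ are continuous and nondecreasing, and fix $0$ and $1$. Set
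$$S_\pi(z)=\mathbb P_\pi(Y>z),\qquad g_+(p)=w_+(p),\qquad g_-(p)=1-w_-(1-p).$$
With $Z_+=[0,1)$ and $Z_-=[-1,0)$, the CPT value is
$$J(\pi)=\int_{Z_+}g_+(S_\pi(z))\,dz+\int_{Z_-}g_-(S_\pi(z))\,dz-1.\tag{1}$$
We also view $J$ as a continuous function on $\mathcal O$, and write $J^*$ for its maximum.

### 2.2 Problem Formulation

Two policies $\pi,\pi'$ are **$\varepsilon$-separated** if every continuous path in $\Pi$ joining them contains a policy of value at most $\min\{J(\pi),J(\pi')\}-\varepsilon$. A **mixture of $k$ deterministic policies** draws one of them before the episode and follows it. We study two numbers:

- $P(\varepsilon)$ is the largest number of pairwise $\varepsilon$-separated local maxima of $J$ in any MDP.
- $K(\varepsilon)$ is the least $k$ such that, in every MDP, some mixture of at most $k$ deterministic policies has value at least $J^*-\varepsilon$.

**Scope of this work.** The upper bounds in Theorems 2(a) and 4(a) hold for all weights. The matching estimates use the following assumption.

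**Assumption 1.** For each $g\in\{g_+,g_-\}$, the interval $[0,1]$ can be cut into at most $s$ pieces, on each of which $g$ is convex or concave.

Inverse-S weights satisfy it with $s=2$. Our results concern the unrestricted class $\Pi$. A restricted parametrization can create further maxima. We make no attempt to optimize constants.

## 3 The Number of Peaks

### 3.1 Peak Counting Theorem

The **sag** of a continuous function $g$ on an interval $I$ measures how far it falls below its chords:
$$d_g(I)=\sup_{l,r\in I,\ t\in[0,1]}\big[(1-t)g(l)+tg(r)-g((1-t)l+tr)\big].$$
It vanishes exactly when $g$ is concave on $I$. For nondecreasing $g$, both $d_g(I)$ and $d_{-g}(I)$ are at most the increase of $g$ over $I$.

A *packing* is a finite family of closed subintervals of $[0,1]$ with disjoint interiors. The **logarithmic variation** of the weights is
$$V(\varepsilon)=V_{g_+}(\varepsilon)+V_{g_-}(\varepsilon),\qquad V_g(\varepsilon)=\max_{\text{packings }\mathcal F}\ \sum_{I\in\mathcal F}\Big\lfloor\log_2\frac{d_g(I)}{\varepsilon}\Big\rfloor_+ .$$

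**Theorem 2 (Number of peaks).**

(a) For all weights and all $\varepsilon>0$, we have $\log_2P(9\varepsilon)\le8V(\varepsilon)$.

(b) There are absolute constants $c,C>0$ such that, under Assumption 1,
$$\frac cs\,V(\varepsilon)\le\log_2P(\varepsilon)\le C\,V(\varepsilon)$$
for all $\varepsilon$ below a threshold that depends on the weights.

The proof is in Appendix A. We make three comments.

- Since $\lfloor\log_2x\rfloor_+\le x/2$ and the sags in a packing sum to at most $1$, we have $P(\varepsilon)\le2^{72/\varepsilon}$ for every CPT agent.
- If $w_+$ is concave and $w_-$ is convex, then $V=0$ and there is a single peak, as for the expected return.
- Counting the nonconcave stretches of the weights is not enough. One convex kink already produces order $1/\varepsilon$ peaks (Corollary 6). The logarithm in $V$ accounts for this.

For the upper bound, we sort survival functions into $2^{O(V)}$ classes, within each of which mixing loses $O(\varepsilon)$. The classes come from an adaptive subdivision of the utility axis. A large jump of $S_\pi$ has to be located precisely, but it also uses up a large part of the probability range. A charging argument balances these two effects.

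For the lower bound, we turn intervals of probability into questions and states into voters. Convexity of the weights penalizes disagreement between voters who answer the same question. When the voters are the checks of an expander code, every codeword becomes a peak surrounded by a deep valley.

### 3.2 Traps for Policy Gradient

The peaks can be made suboptimal, and they do not require a large MDP.

**Proposition 3 (Exponentially many traps).** Suppose that $g_+$ or $g_-$ has a continuous, positive second derivative on some interval. For all small $\varepsilon$, there is an MDP with $H=2$, $O(\varepsilon^{-1/2})$ states and a bounded number of actions, in which $J$ has $2^{\Omega(\varepsilon^{-1/2})}$ pairwise $\varepsilon$-separated strict local maxima. All but one of them have a neighborhood from which every continuous path with nondecreasing value stays at or below $J^*-\varepsilon$.

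This applies in particular to the exact gradient flow of a softmax policy initialized in one of these neighborhoods.

## 4 The Amount of Randomization

Let $n_g(\varepsilon)$ be the largest size of a packing in which every interval has $d_g(I)\ge\varepsilon$. Set
$$N(\varepsilon)=n_{-g_+}(\varepsilon)+n_{-g_-}(\varepsilon).$$
Thus $N(\varepsilon)$ counts the intervals on which $g_\pm$ rise at least $\varepsilon$ *above* a chord.

**Theorem 4 (Size of near-optimal mixtures).**

(a) For all weights, $K(2\varepsilon)\le1+N(\varepsilon)$. If $g_+$ and $g_-$ are piecewise convex with $m$ breakpoints in total, then $K(0)\le m+1$.

(b) Under Assumption 1, for all $\varepsilon>0$,
$$\frac{N(\varepsilon)}{128\,s}\le K(\varepsilon)\le8N(\varepsilon)+16s+1.$$

The proof is in Appendix B. Lepel and Barakat ask whether any weights other than the identity always admit a deterministic optimum. The case $m=0$, in which $J$ is simply convex on $\mathcal O$, answers yes. The theorem shows that each departure from piecewise convexity has a bounded price: one concave kink costs at most one more policy, whatever the MDP.

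## 5 Examples

The weights of Tversky and Kahneman (1992) and of Prelec (1998) are, respectively,
$$w(p)=\frac{p^\eta}{(p^\eta+(1-p)^\eta)^{1/\eta}}\qquad\text{and}\qquad w(p)=\exp(-(-\ln p)^\eta).$$
Here $\eta\in(0,1)$, restricted in the first case to values for which $w$ is nondecreasing.

**Corollary 5 (Inverse-S weights).** If each of $w_\pm$ has one of these two forms, then
$$P(\varepsilon)=\exp\big(\Theta(\varepsilon^{-1/2})\big)\qquad\text{and}\qquad K(\varepsilon)=\Theta(\varepsilon^{-1/2}).$$
For any $C^2$ weights with $|w_\pm''|\le L_w$, both $\log P(\varepsilon)$ and $K(\varepsilon)-1$ are $O(\sqrt{L_w/\varepsilon})$.

A *convex kink* of $g$ is a point where $g'(p-)<g'(p+)$.

**Corollary 6 (Kinked weights).** Suppose that $g_\pm$ have finitely many pieces, all concave, and $m_\pm$ convex kinks. If $m=m_++m_-\ge1$, then
$$\Omega\big(\varepsilon^{-\max\{m_+,m_-\}}\big)\le P(\varepsilon)\le(1+m/\varepsilon)^m.$$

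The table gives the resulting values for small $\varepsilon$. Its middle rows are two-segment weights from the simulations of Lepel and Barakat, with losses left undistorted.

| Weights | $P(\varepsilon)$ | $K(\varepsilon)$ |
|---|---|---|
| Identity | $1$ | $1$ |
| Risk-seeking $w_{rs}$ (one concave kink) | $1$ | $2$ |
| Risk-averse $w_{ra}$ (one convex kink) | $\Theta(1/\varepsilon)$ | $1$ |
| Tversky–Kahneman, Prelec | $\exp(\Theta(\varepsilon^{-1/2}))$ | $\Theta(\varepsilon^{-1/2})$ |

In the second row, the bound $K\ge2$ is their example of a problem with no deterministic optimum.

## 6 Related Work

Prashanth et al. (2016) introduced CPT objectives in reinforcement learning. Jeantet and Spanjaard (2008) proved NP-hardness for rank-dependent utility in decision trees. Bäuerle and Glauner (2021) reduced spectral risk minimization to an outer optimization over expected-utility problems. Greenberg et al. (2022) identified a local-optimum barrier for CVaR policy gradients. The benefit of randomizing under probability weighting was studied by Henderson et al. (2017) in optimal stopping and by Tatlı et al. (2025) in bandits.

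Several of our tools are borrowed. Separation by valleys is the zero-dimensional case of topological persistence (Edelsbrunner et al., 2002). Adaptive dyadic subdivision as a way to bound entropy is due to Birman and Solomjak (1967). The codes are those of Sipser and Spielman (1996), and energy barriers around codewords are familiar in statistical physics (Mézard and Montanari, 2009). Counting constraints to bound the size of a mixture is standard for constrained MDPs (Altman, 1999) and goes back to Dubins (1962).

## 7 Conclusion

We characterized the worst-case number of peaks of a CPT objective, and the worst-case size of a near-optimal mixture, in terms of the probability weights. Under inverse-S weighting both are unbounded as the resolution increases. At a fixed resolution, enlarging the MDP cannot push either beyond the bounds above. We leave open the lower bounds for weights with infinitely many changes of curvature, and the number of peaks in typical MDPs.

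## A Proofs for Section 3

### A.1 Proof of Theorem 2(a): Upper bound

A *bracket* assigns to each $z\in[-1,1)$ an interval $I_z\subseteq[0,1]$, piecewise constant in $z$. It *contains* $\pi$ if $S_\pi(z)\in I_z$ for all $z$. Its *width* is $\sum_{\sigma=\pm}\int_{Z_\sigma}d_{g_\sigma}(I_z)\,dz$.

**Lemma 7.** Two policies in a common bracket of width $\omega<\varepsilon$ are not $\varepsilon$-separated.

*Proof.* By (1) and the definition of the sag, $J\ge\min\{J(\pi),J(\pi')\}-\omega$ on the segment joining the two occupancy measures.

It remains to lift this segment to $\Pi$. Let $\pi_\beta=(1-\beta)\pi+\beta\,\mathrm{unif}$, and define $\pi'_\beta$ likewise. These policies visit every reachable node with positive probability. Normalization therefore maps the segment between their occupancy measures to a continuous path from $\pi_\beta$ to $\pi'_\beta$. Join its ends to $\pi$ and $\pi'$ by straight lines in $\Pi$. As $\beta\to0$, uniform continuity shows that the minimum of $J$ on the whole path tends to its minimum on the original segment. For small $\beta$ it exceeds $\min\{J(\pi),J(\pi')\}-\varepsilon$. ∎

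Fix a sign $\sigma$, and write $g=g_\sigma$ and $v=V_g(\varepsilon)$. We construct at most $2^{8v}$ brackets on $Z_\sigma$, each of width at most $4\varepsilon$, that together contain all policies. Combining the two signs gives $2^{8V(\varepsilon)}$ brackets of width at most $8\varepsilon$, and Lemma 7 finishes the proof.

**A potential.** Let $F(p)$ be the maximum defining $V_g(\varepsilon)$, restricted to packings of $[0,p]$. Then $F$ is nondecreasing with values in $\{0,\dots,v\}$. Adding $[l,r]$ to an optimal packing of $[0,l]$ shows that
$$d_g([l,r])\le2^{F(r)-F(l)+1}\varepsilon.\tag{2}$$
If $v=0$, the single bracket $I_z=[0,1]$ suffices. Assume $v\ge1$.

**Subdivision.** Given $\pi$, the function $f=F\circ S_\pi$ is a nonincreasing, right-continuous, integer-valued step function. Regard a jump of size $j$ as $j$ unit jumps, so that there are at most $v$ unit jumps. For a cell $Q=[a,b)$, let $k(Q)=\max_Qf-\min_Qf$. This is the number of unit jumps in $(a,b)$.

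Cut $Z_\sigma$ into $v$ equal cells of depth $0$. Whenever a cell $Q$ of depth $t$ has $k(Q)>t$, split it into two halves of depth $t+1$. The process stops because $k(Q)\le v$.

We claim that at most $v$ cells are split. Let each split cell $Q$ charge $1/k(Q)$ to each unit jump in its interior, so that it distributes a total charge of $1$. The cells charging a given jump are nested, with depths $0,\dots,T$ for some $T$. The deepest one was split, so all of them have $k\ge T+1$. The jump therefore receives at most $1$, which proves the claim. Hence the resulting forest has at most $2v$ leaves and $3v$ nodes.

**Width.** On a leaf $Q$ of depth $t$, set $I_z=F^{-1}([\min_Qf,\max_Qf])$. This is an interval containing $S_\pi(z)$. Since $k(Q)\le t$, inequality (2) bounds the contribution of $Q$ to the width by
$$\frac{2^{-t}}v\,2^{k(Q)+1}\varepsilon\le\frac{2\varepsilon}v.$$
The total width is at most $4\varepsilon$.

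**Count.** The forest is determined by at most $3v$ bits, which say in preorder whether each node is split. The maxima and minima of $f$ on the successive leaves form a nonincreasing sequence in $\{0,\dots,v\}$, which we pad with zeros to length $4v$. There are $\binom{5v}{v}\le2^{5v}$ such sequences. These data determine the bracket, so there are at most $2^{8v}$ brackets. ∎

### A.2 Voting MDPs

Fix a sign $\sigma$ and write $g=g_\sigma$. For $I=[l,r]$, define
$$\Delta(I)=g(r)-g(l),\qquad h_I(x)=g(l)+x\Delta(I)-g(l+x|I|),\qquad\theta(I)=\inf_{0<x<1}\frac{h_I(x)}{\min\{x,1-x\}}.$$
If $g$ is convex on $I$, then $h_I$ is concave, vanishes at $0$ and $1$, and has maximum $d_g(I)$. In that case $\theta(I)\ge d_g(I)$.

A *pair* consists of two intervals $I,I'$ with disjoint interiors and $\Delta(I),\Delta(I')>0$. Its *strength* is the weighted average
$$\frac{\Delta(I')\theta(I)+\Delta(I)\theta(I')}{\Delta(I)+\Delta(I')}.$$

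A *voting system* has finitely many questions and voters. Question $i$ has answers in $\{0,\dots,q_i-1\}$ and is assigned to a nonempty set of voters. Each voter has a set of allowed ballots, and a ballot answers all of that voter's questions. A policy gives each voter a distribution on ballots. Let $y_i$ be the answer to question $i$ of a uniformly chosen voter assigned to it, and put $x_{it}=\mathbb P(y_i\ge t)$.

**Lemma 8.** Assign to each question $i$ a pair $(I_i,I_i')$, so that all the intervals together form a packing. Choose $\lambda_i,\lambda_i'>0$ with $\sum_i(q_i-1)(\lambda_i+\lambda_i')\le1$. There is an MDP with $H=2$ whose policies are those of the voting system and in which, for a constant $J_0$,
$$J=J_0+\sum_i\sum_{t=1}^{q_i-1}\Big[\big(\lambda_i\Delta(I_i)-\lambda_i'\Delta(I_i')\big)x_{it}-\lambda_ih_{I_i}(x_{it})-\lambda_i'h_{I_i'}(1-x_{it})\Big].\tag{3}$$

*Proof.* Order the intervals from high to low probability. Give them consecutive blocks of $Z_\sigma$, starting at its left end. The block of $I_i$ has $q_i-1$ cells of length $\lambda_i$, and the block of $I_i'$ has $q_i-1$ cells of length $\lambda_i'$. Draw a hidden uniform variable $\xi\in[0,1]$.

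- If $\xi\in I_i$, call a uniformly chosen voter of question $i$. Let $Y$ be the left end of the block of $I_i$ plus $\lambda_iy_i$.
- If $\xi\in I_i'$, call such a voter too. Let $Y$ be the right end of the block of $I_i'$ minus $\lambda_i'y_i$.
- Otherwise call nobody. Let $Y$ be the right end of the last block whose interval lies above $\xi$, or the left end of $Z_\sigma$ if there is none.

The initial state is the called voter, or an idle state with one action. The actions of a voter are its ballots. The next state is $Y$, drawn from its conditional law given the initial state and the action. That state has one action and pays a reward in $u^{-1}(Y)$. All other rewards are zero.

Write $l_i,l_i'$ for the left endpoints of $I_i,I_i'$. For $z$ in cell $t$ of the block of $I_i$, we have $Y>z$ exactly when $\xi<l_i$, or when $\xi\in I_i$ and $y_i\ge t$. So $S(z)=l_i+|I_i|x_{it}$ there. Likewise, $S(z)=l_i'+|I_i'|(1-x_{it})$ on cell $q_i-t$ of the block of $I_i'$. Outside the blocks, $S$ does not depend on the policy. Substituting in (1) gives (3). ∎

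For a voting system with $n$ questions and a word $c=(c_1,\dots,c_n)$, define
$$D(\pi,c)=\sum_i\mathbb P(y_i\ne c_i),\qquad\Phi(\pi)=\sum_i\big(1-\max_b\mathbb P(y_i=b)\big).$$
If $b_i$ is an integer median of $y_i$, then $\sum_t\min\{x_{it},1-x_{it}\}=\mathbb E|y_i-b_i|\ge\mathbb P(y_i\ne b_i)$. Hence
$$\sum_{i,t}\min\{x_{it},1-x_{it}\}\ge\Phi(\pi).\tag{4}$$

**Lemma 9.** Let $\gamma=10^{-7}$. For all $n\ge1$ and $q\ge2$, there is a voting system with $n$ questions over $\mathbb Z_q$, at most $n$ voters and at most $q^{32}$ ballots per voter, together with a code $\mathcal C\subseteq\mathbb Z_q^n$, such that:

1. $0\in\mathcal C$ and $|\mathcal C|\ge q^{\lceil n/2\rceil}$. Distinct codewords differ in more than $\gamma n$ places.
2. For each $c\in\mathcal C$, exactly one policy $\pi_c$ has $D(\pi_c,c)=0$.
3. If $c\in\mathcal C$ and $D(\pi,c)=\gamma n/2$, then $\Phi(\pi)\ge\gamma n/6$.

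*Proof.* If $\gamma n<1$, give each question its own unconstrained voter and take $\mathcal C=\mathbb Z_q^n$. Item 3 holds because $D<1/2$ implies $\Phi=D$.

Otherwise, let each question draw $8$ voters independently and uniformly from a pool of size $\lfloor n/4\rfloor\ge n/5$. A set of $k$ questions reaches fewer than $6k$ voters only if at least $2k$ of its $8k$ draws repeat an earlier draw. The probability that this happens for some set of size $k\le\gamma n$ is at most
$$\sum_{1\le k\le\gamma n}\Big(\frac{en}k\Big)^k2^{8k}\Big(\frac{40k}n\Big)^{2k}\le\sum_{k\ge1}8^{-k}<1.$$
Fix an outcome in which it does not happen. A set $U$ of at most $\gamma n$ questions then has at most $8|U|$ incidences with at least $6|U|$ voters. So at least $4|U|$ voters meet $U$ in exactly one question.

Split each voter with $a$ questions into $\lceil a/32\rceil$ voters with at most $32$ questions each. This preserves the last property and leaves at most $n/4+8n/32=n/2$ voters. Allow the ballots whose answers sum to $0$ modulo $q$, and let $\mathcal C$ be the group of words allowed by all voters.

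The size bound follows by counting equations. If a nonzero codeword had support of size at most $\gamma n$, some voter would see exactly one nonzero answer, which is impossible. This proves item 1. For item 2, $D=0$ means that every voter casts the restriction of $c$.

For item 3, suppose that $\Phi<\gamma n/6$. Let $\bar y_i$ be a most likely value of $y_i$, and let $U=\{i:\bar y_i\ne c_i\}$. Then $\big|D-|U|\big|\le\Phi$, so $|U|\le\gamma n$. At least $4|U|$ voters meet $U$ exactly once, and every ballot of such a voter disagrees with $\bar y$ somewhere. Each question has at most $8$ voters, so the expected number of disagreements, summed over all voters, is at most $8\Phi$. Thus $|U|\le2\Phi$ and $D\le3\Phi<\gamma n/2$, a contradiction. ∎

**Lemma 10.** Suppose that a packing is divided into groups, where group $j$ consists of $n_j\ge1$ pairs of strength at least $\delta_j>0$. Let $q_j\ge2$ be integers, and let $L_j>0$ satisfy $\sum_jL_j\le1$. If $\varepsilon\le\gamma\delta_jL_j/(6q_j)$ for all $j$, then
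$$P(\varepsilon)\ge\prod_jq_j^{\lceil n_j/2\rceil}.$$

*Proof.* Take the disjoint union of the voting systems of Lemma 9, one per group. For a question $i$ in group $j$, choose
$$\lambda_i+\lambda_i'=\frac{L_j}{n_jq_j},\qquad\lambda_i\Delta(I_i)=\lambda_i'\Delta(I_i').$$
The linear terms in (3) vanish. By (4), with $\Phi_j$ computed within group $j$,
$$J(\pi)\le J_0-\sum_j\frac{\delta_jL_j}{n_jq_j}\Phi_j(\pi).$$
Each choice of one codeword $c_j$ per group gives a policy of value $J_0$, which is therefore a global maximum. Two such choices differ in some group $j$. Along any path between them, $D(\cdot,c_j)$ moves continuously from $0$ to more than $\gamma n_j$. Where it equals $\gamma n_j/2$, Lemma 9 gives $J\le J_0-\varepsilon$. ∎

### A.3 Proof of Theorem 2(b): Matching bounds

We need two elementary lemmas. Both are stated under Assumption 1.

**Lemma 11.** If $g\in\{g_+,g_-\}$ is not concave, it has a pair of positive strength. If all its pieces are concave, there is such a pair in every neighborhood of every convex kink.

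*Proof.* Suppose first that $g$ is convex and not affine on a piece $[a,b]$. By continuity, $d_g([a,r])>0$ for some $r<b$. Take $I=[a,r]$ and $I'=[r,b]$. Then $\theta(I)>0$ and $\Delta(I)>0$, and convexity gives $\theta(I')\ge0$ and $\Delta(I')>0$.

Otherwise all pieces are concave, so there is a convex kink $p_0$. Choose $\kappa,\beta>0$ such that, near $p_0$, the slopes of $g$ are at most $\kappa-\beta$ on the left and at least $\kappa+\beta$ on the right. Pick nearby points $l<p_0<r$ at which $g(p)-\kappa p$ takes the same value. Then $I=[l,r]$ has $\theta(I)\ge\beta|I|$ and $\Delta(I)=\kappa|I|$. For $I'=[r,r']$ with $r'$ close to $r$, concavity gives
$$\Delta(I')\ge\kappa|I'|,\qquad|\theta(I')|\le|I'|\,\big(g'(r+)-g'(r'-)\big).$$
So $\theta(I')/\Delta(I')\to0$ as $r'\downarrow r$. The strength has the sign of $\theta(I)/\Delta(I)+\theta(I')/\Delta(I')$, which is eventually positive. ∎

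**Lemma 12.** For $g\in\{\pm g_+,\pm g_-\}$, we have $n_g(\varepsilon)\le8(n_g(2\varepsilon)+s)$ and $V_g(\varepsilon/2)\le9V_g(\varepsilon)+8s$.

*Proof.* Cut each convex piece, from left to right, whenever the sag reaches $2\varepsilon$. Together with the concave pieces, this gives at most $n_g(2\varepsilon)+s$ intervals. On each convex one, the gap between the chord and $g$ is unimodal and at most $2\varepsilon$. Cut it into at most $8$ parts on which this gap varies by at most $\varepsilon/2$. Each part has sag at most $\varepsilon/2$.

An interval of sag at least $\varepsilon$ must contain a cut point in its interior, which proves the first inequality. The second follows from $V_g(\varepsilon/2)\le V_g(\varepsilon)+n_g(\varepsilon)$ and $n_g(2\varepsilon)\le V_g(\varepsilon)$. ∎

We now prove the theorem. If $g_+$ and $g_-$ are both concave, then $V=0$, and $P=1$ by part (a). Assume otherwise, so that $V(\varepsilon)\to\infty$ as $\varepsilon\to0$.

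**All scales at once.** Take $g\in\{g_+,g_-\}$, $\varepsilon<1$, and a packing that attains $V_g(\varepsilon)$. Call $\lfloor\log_2(d_g(I)/\varepsilon)\rfloor_+$ the *level* of $I$. Every level is at most $\log_2(1/\varepsilon)$. Discard the intervals of level $0$, and the at most $s-1$ intervals whose interior contains a boundary between pieces. The remaining intervals lie in convex pieces.

Sort their levels as $j_1\ge j_2\ge\cdots$. Pair the first interval with the second, the third with the fourth, and so on. Let $n_j$ be the number of pairs whose smaller level is $j$. These pairs have strength at least $2^j\varepsilon$, and
$$\sum_jjn_j=j_2+j_4+\cdots\ge\tfrac12\sum_{i\ge2}j_i\ge\tfrac12\big(V_g(\varepsilon)-s\log_2(1/\varepsilon)\big).$$
Apply Lemma 10 to the nonempty groups, with $\delta_j=2^j\varepsilon$, $L_j=2^{-j/2}/3$ and $q_j=\lceil2^{j/2}\rceil$. Since $\sum_{j\ge1}L_j<1$ and $\delta_jL_j/q_j\ge\varepsilon/6$, we obtain
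$$\log_2P(\gamma\varepsilon/36)\ge\tfrac14\sum_jjn_j\ge\tfrac18\big(V_g(\varepsilon)-s\log_2(1/\varepsilon)\big).\tag{5}$$

**Removing the logarithm.** Lemma 11 provides one fixed pair of positive strength. Applying Lemma 10 to it, with $q$ of order $1/\varepsilon$, gives $P(\varepsilon)=\Omega(1/\varepsilon)$. Hence $\log_2(1/\varepsilon)\le2\log_2P(\gamma\varepsilon/36)$ for small $\varepsilon$. Inserting this in (5) and summing over both signs yields
$$V(\varepsilon)\le(16+4s)\log_2P(\gamma\varepsilon/36).\tag{6}$$

**Rescaling.** For small $\varepsilon$ we have $V(\varepsilon)\ge16s$, so Lemma 12 gives $V(\varepsilon/2)\le10V(\varepsilon)$. Multiplying $\varepsilon$ by an absolute constant thus changes $V$ by at most an absolute factor. Together with (6) and part (a), this proves the theorem. ∎

### A.4 Proof of Proposition 3: Exponentially many traps

Cut a closed interval on which $g''>0$ into $2n$ equal parts, and pair them. Each part has $\theta\ge\delta$ and $\Delta\ge\delta$, where $\delta=c_1/n^2$ and $c_1>0$ depends only on $g$. Take the largest $n$ for which $\gamma\delta/12\ge\varepsilon$, so that $n=\Theta(\varepsilon^{-1/2})$. Use Lemma 9 with $q=2$, and set
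$$\lambda_i=\frac{\Delta(I_i')-\delta/6}{n\,(\Delta(I_i)+\Delta(I_i'))},\qquad\lambda_i'=\frac1n-\lambda_i.$$
The MDP has $O(n)$ states, and each linear coefficient in (3) equals $-\delta/(6n)$. Hence
$$J(\pi)\le J_0-\frac\delta{6n}\sum_ix_{i1}-\frac\delta n\Phi(\pi),\tag{7}$$
with equality at each of the at least $2^{n/2}$ policies $\pi_c$. In particular, $J^*=J(\pi_0)=J_0$. Since $D(\pi,c)=\sum_i|x_{i1}-c_i|$, we also have
$$J(\pi)-J(\pi_c)\le\frac\delta n\Big(\frac{D(\pi,c)}6-\Phi(\pi)\Big).$$
When $D<1/2$ we have $\Phi=D$, so $\pi_c$ is a strict local maximum. When $D=\gamma n/2$, the right side is at most $-\gamma\delta/12\le-\varepsilon$. Applying this to the lower-valued of two codewords shows that their policies are $\varepsilon$-separated.

Finally, let $c\ne0$. A path of nondecreasing value that starts in $\{D(\cdot,c)<\gamma n/2,\ J>J(\pi_c)-\varepsilon\}$ never reaches $D=\gamma n/2$. Since $c$ has more than $\gamma n$ ones, $\sum_ix_{i1}\ge\gamma n/2$ along the path. Then (7) gives $J\le J^*-\varepsilon$. ∎

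## B Proofs for Section 4

### B.1 Proof of Theorem 4(a): Small mixtures suffice

Suppose that $m$ breakpoints in total cut $[0,1]$, for each sign $\sigma$, into intervals on which $d_{-g_\sigma}\le\varepsilon$. We show that $K(2\varepsilon)\le m+1$. Cutting whenever $d_{-g_\sigma}$ reaches $\varepsilon$ gives $m\le N(\varepsilon)$, and the piecewise convex case is $\varepsilon=0$. So this proves both claims.

Let $\mu^*\in\mathcal O$ be optimal, with survival function $S^*$. For a breakpoint $p$ of sign $\sigma$, let $\zeta$ be the first point of $Z_\sigma$ at which $S^*\le p$, or the right end of $Z_\sigma$ if there is none. Impose the linear constraints
$$\mathbb P(Y\ge\zeta)\ge p,\qquad\mathbb P(Y>\zeta)\le p.\tag{8}$$
Omit the first if $\zeta$ is the left end of $Z_\sigma$, and the second if it is the right end. These constraints define a polytope $\mathcal O'\subseteq\mathcal O$ that contains $\mu^*$.

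For each $z$, the constraints fix the side of every breakpoint on which $S(z)$ lies. Thus, throughout $\mathcal O'$, the value $S(z)$ stays in one closed interval $I_z$ of the partition. In (1), replace $g_\sigma$ by its convex envelope on $I_z$. This gives a convex function $\check J$ on $\mathcal O'$ with $J-2\varepsilon\le\check J\le J$. It is maximized at a vertex $\mu$ of $\mathcal O'$, and
$$J(\mu)\ge\check J(\mu)\ge\check J(\mu^*)\ge J^*-2\varepsilon.$$

Let $G$ be the face of $\mathcal O$ that has $\mu$ in its relative interior. If both constraints in (8) are tight at $\mu$, then the nonnegative linear function $\mathbb P(Y=\zeta)$ vanishes at $\mu$, hence on all of $G$. The two equations then coincide on $G$. So each breakpoint contributes at most one tight equation on $G$. Since $\mu$ is a vertex of $\mathcal O'$, it follows that $\dim G\le m$. By Carathéodory's theorem, $\mu$ is a convex combination of at most $m+1$ vertices of $\mathcal O$. ∎

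### B.2 Proof of Theorem 4(b): Matching bounds

By part (a) and Lemma 12, $K(\varepsilon)\le1+N(\varepsilon/2)\le1+8N(\varepsilon)+16s$.

For the lower bound, fix $g=g_\sigma$ and a packing of $n_{-g}(2\varepsilon)$ intervals with $d_{-g}\ge2\varepsilon$. All but at most $s-1$ of them lie in concave pieces. We show that a concave piece $[a,b]$ contains at most $6K(\varepsilon)$ of them.

List those in $[a,b]$ from high to low as $I_1,\dots,I_n$. Let $\kappa_i$ be the slope of the chord over $I_i$, and let $p_i$ maximize $g(p)-\kappa_ip$ on $I_i$. The function
$$B_i(x)=g(p_i)+\kappa_i(x-p_i)-g(x)$$
is convex on $[a,b]$, is nonnegative on $I_i$, and vanishes at $p_i$. It is at least $2\varepsilon$ at both ends of $I_i$, and hence everywhere in $[a,b]$ outside the interior of $I_i$. Consider the polytope
$$X=\Big\{x:\ b\ge x_1\ge\dots\ge x_n\ge a,\ \ \sum_i\kappa_i(x_i-p_i)=0\Big\}.$$
Cut $Z_\sigma$ into $n$ equal cells. Each $x\in X$ defines a law of $Y$ on their endpoints, with $S=x_i$ on cell $i$. Take an MDP with one initial state and one action for each vertex of $X$, which produces the corresponding law.

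The achievable laws are exactly those of $X$, and $(p_1,\dots,p_n)\in X$. By (1) and the equation defining $X$, this point is optimal and
$$J^*-J(x)=\frac1n\sum_iB_i(x_i).$$

The polytope $X$ is a simplex cut by a hyperplane, so its vertices lie on edges of the simplex. At a vertex, at most two of the differences $b-x_1,\ x_1-x_2,\dots,\ x_n-a$ are nonzero. A mixture of $k$ actions therefore has at most $2k+1\le3k$ distinct coordinates. In particular, $x_i$ lies in the interior of $I_i$ for at most $3k$ indices. The mixture thus loses at least $2\varepsilon(1-3k/n)$, and it can be $\varepsilon$-optimal only if $n\le6k$.

Summing over pieces and signs gives $N(2\varepsilon)\le2s(6K(\varepsilon)+1)\le14sK(\varepsilon)$. Lemma 12 then gives $N(\varepsilon)\le8N(2\varepsilon)+16s\le128sK(\varepsilon)$. ∎

## C Proofs for Section 5

### C.1 Proof of Corollary 5: Inverse-S weights

Suppose that $g$ is $C^2$ on $(0,1)$ with $|g''|\le\psi^2$, where $\psi\ge0$ is integrable, nonincreasing on $(0,1/2]$ and nondecreasing on $[1/2,1)$. For $x\in I=[l,r]\subset(0,1)$, monotonicity gives $\psi(x)\min\{x-l,r-x\}\le\int_I\psi$. The integral remainder for linear interpolation then yields
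$$d_{\pm g}(I)\le\int_I\min\{x-l,r-x\}\,|g''(x)|\,dx\le\Big(\int_I\psi\Big)^2.$$
This extends by continuity to intervals that touch $0$ or $1$. So $\sum_I\sqrt{d_{\pm g}(I)}\le\int_0^1\psi$ for every packing. Since $\lfloor\log_2x\rfloor_+\le2\sqrt x$,
$$V_g(\varepsilon)\le2\varepsilon^{-1/2}\int_0^1\psi,\qquad n_{-g}(\varepsilon)\le\varepsilon^{-1/2}\int_0^1\psi.\tag{9}$$
Taking $\psi=\sqrt{L_w}$ and applying Theorems 2(a) and 4(a) proves the last claim of the corollary.

Now put $\rho=\min\{p,1-p\}$. The Tversky–Kahneman weight is a smooth function of $(p^\eta,(1-p)^\eta)$, so $|w''|=O(\rho^{\eta-2})$. Its second derivative is asymptotic to $-\eta(1-\eta)p^{\eta-2}$ at $0$ and to $(1-\eta)(1-p)^{\eta-2}$ at $1$. For the Prelec weight, with $t=-\ln p$,
$$w''(p)=\frac{\eta t^{\eta-1}e^{-t^\eta}}{p^2}\Big(\eta t^{\eta-1}+\frac{1-\eta}t-1\Big).$$
In both cases, (9) applies to $g_\pm$ with $\psi=A/(\rho\ln^2(e^2/\rho))$ for a large enough constant $A$.

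In both cases $w''$ is also analytic on $(0,1)$, negative near $0$ and positive near $1$. Thus Assumption 1 holds, and $g_+$ has a strongly convex interval and a strongly concave interval. Cutting these into parts whose length is a large constant times $\sqrt\varepsilon$ shows that $V(\varepsilon)$ and $N(\varepsilon)$ are $\Omega(\varepsilon^{-1/2})$. Theorems 2(b) and 4(b) complete the proof. ∎

### C.2 Proof of Corollary 6: Kinked weights

For either sign $\sigma$ with $m_\sigma\ge1$, Lemma 11 gives $m_\sigma$ disjoint pairs of positive strength. Make each pair a group, with $L_j=1/m_\sigma$ and $q_j$ of order $1/\varepsilon$. Lemma 10 gives $P(\varepsilon)=\Omega(\varepsilon^{-m_\sigma})$.

For the upper bound, cut each $Z_\sigma$ into $M=\lfloor m/\varepsilon\rfloor+1$ equal cells. For each convex kink $p$, record a closed cell containing the crossing point $\zeta$ of $S_\pi$, defined as in Appendix B.1. Outside the recorded cells, the record confines $S_\pi(z)$ to an interval on which $g_\sigma$ is concave. On the recorded cells, use $I_z=[0,1]$, whose sag is at most $1$. This gives at most $M^m$ brackets of width at most $m/M<\varepsilon$, and Lemma 7 applies. ∎
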